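\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{method}{Method}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{Worst-case limits of splitting solvers with stored data for Riesz fractional Schr\"odinger systems with attractive nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearly implicit schemes for attractive Riesz fractional nonlinear Schr\"odinger equations lead to matrices $D-T+\imath I$, where $T$ is $d$-level Toeplitz and $D$ is diagonal with entries in $[0,\lambda]$. Chen, Yang and Zhang bounded the convergence factor of their TBAN iteration by $\lambda/(1+\sqrt{1+\lambda^2})$. We determine how far this can be improved, in the worst case over $D$ and the right-hand side. A solver may use $k$ successive passes of entrywise functions of $D$, arbitrary linear maps independent of $D$, and $B$ bits of arbitrary data about the system. Let $N=L^d\Delta t^{-d/\alpha}$, where $L$ is the side of the domain and $\alpha$ is the fractional order. Suppose that $k$ is fixed, $\lambda$ is bounded, and $N$ and $\Delta t/h^\alpha$ tend to infinity. If $B=o(N)$, the optimal relative residual is $(1-o(1))\,2r^{k+1}/(1+r^2)$ with $r=\lambda/(2+\sqrt{4+\lambda^2})$. A shifted TBAN iteration with exact Toeplitz solves attains this value without stored data. For $k\ge1$, a two-level preconditioner of $\OO(N)$ bits beats it by any prescribed factor, so the threshold $N$ has the right order. For $B\ge N$ and sufficiently fine meshes, the optimal residual decays like a power of $(N/B)^{\alpha/d}$ with exponent between $k$ and $k+1+\epsilon$, for any $\epsilon>0$. The potentials in the lower bounds are oscillatory.
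\end{abstract}

\section{Introduction}\label{intro}

Fractional Schr\"odinger equations replace the Laplacian of quantum mechanics by a nonlocal operator. Their implicit discretizations therefore require a dense linear solve at every time level. We consider the Riesz fractional nonlinear Schr\"odinger equation
\begin{equation}\label{rfnse}
\imath u_t+\sum_{\nu=1}^d\frac{\partial^\alpha u}{\partial|x_\nu|^\alpha}+\rho|u|^2u=0,\qquad 1<\alpha\le2,\quad\rho>0,
\end{equation}
on a cube in $\mathbb R^d$ with zero exterior values. The three-level schemes used in \cite{CYZ} (see \cite{WXY} for $d=1$) produce the matrix $D-T+\imath I$. Here $T$ is a fixed positive definite $d$-level Toeplitz matrix. The diagonal matrix $D$ changes with the time level, and its entries lie in $[0,\lambda]$ with $\lambda=\rho\Delta t\max|u|^2$.

Two classes of splitting methods are relevant to such systems. The first descends from the Hermitian and skew-Hermitian splitting \cite{BGN}. It contains the methods of \cite{ZYC} for repulsive and of \cite{CY} for attractive nonlinearities, and the convergence bound of \cite{CY} depends on $\|T\|$. Chen, Yang and Zhang \cite{CYZ} removed this dependence with the Toeplitz-based anti-symmetric and normal (TBAN) splitting. Their optimized bound on the convergence factor is
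\begin{equation}\label{sigma}
\sigma^\star=\frac{\lambda}{1+\sqrt{1+\lambda^2}},
\end{equation}
which is $\OO(\Delta t)$ for bounded solutions. They also derived a sine-transform-based preconditioner for GMRES from this splitting. The second class comes from composite media and wave scattering. It includes the Eyre--Milton scheme \cite{EM}, the convergent Born series \cite{OLV} and the universal split preconditioner \cite{VV}. The uniqueness theorem of \cite{VV} concerns the form of one preconditioning step and does not give the best residual after $k$ steps.

Lower bounds are known for solvers that access a matrix through products \cite{DEM,CEMMU}, and for splitting methods with proximal oracles \cite{WS}. They rely on families of operators with hidden eigenvectors. In our problem $T$ is known and $D$ is diagonal, so one product reveals the whole matrix and those bounds do not apply. Moreover, a preconditioner may examine $D$ in a setup phase and store what it finds. A useful lower bound has to allow for this.

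In this paper, we count the number $k$ of successive passes through entrywise functions of $D$, and the number $B$ of bits of any other information about the system. Linear maps that do not depend on $D$ are free. Let $\Res_k(B)$ be the best relative residual that can be guaranteed for all $D$ and all right-hand sides (Definition \ref{model}). With $h$ the mesh size and $L$ the side of the domain, put
\[
N=L^d\Delta t^{-d/\alpha},\qquad r=\frac{\lambda}{2+\sqrt{4+\lambda^2}},\qquad E_k=\frac{2r^{k+1}}{1+r^2}.
\]
Fix $d,\alpha,k$, a bound $\Lambda$ on $\lambda$, and $\epsilon\in(0,1)$. We prove that there are $c,C>0$ such that the following hold whenever $N\ge C$ and $\Delta t/h^\alpha\ge C$.
\begin{enumerate}
\item If $B\le cN$, then $(1-\epsilon)E_k\le\Res_k(B)\le E_k$ (Theorems \ref{upper} and \ref{lower}).
\item If $B\ge CN$ and $k\ge1$, then $\Res_k(B)\le\epsilon E_k$ (Theorem \ref{twolevel}).
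\item With $\vartheta=(1+B/N)^{\alpha/d}$, we have
\[
c\,\lambda^{k+1}\vartheta^{-k-1-\epsilon}\le\Res_k(B)\le C\,\lambda^{k+1}\vartheta^{-k},
\]
where the lower bound also requires $\Delta t/h^\alpha\ge C\vartheta^C$ (Theorems \ref{largeupper} and \ref{largelower}).
\end{enumerate}
Thus $\lambda$ in (\ref{sigma}) can be replaced by $\lambda/2$. Any further worst-case gain needs of the order of $N$ bits, whatever transforms, shifts or Krylov coefficients are used.

Several ingredients are borrowed. Centering the potential and using a unitary Cayley transform are familiar from \cite{BGN,OLV,VV}. Our energy functional comes from the unitary dilation of a contraction, as used in \cite{LC}. The number $E_k$ is the value of a scalar extremal problem solved in \cite{FR,BLO}. Treating the output of an algorithm as a polynomial and symmetrizing it follows \cite{MP,BBCMW}, and handling advice by a direct product theorem follows \cite{Aar}. The box-counting inequality goes back to \cite{Erd}. The new steps are a recurrence that attains $E_k$ for noncommuting $T$ and $D$, a direct product lemma that keeps the sharp constant for unbounded polynomials, and an embedding of the resulting problem into the Riesz matrix.

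Section \ref{discre} describes the systems and the solvers. Section \ref{iter} gives the optimal iteration, and Section \ref{low} proves the matching lower bound. Section \ref{precon} treats larger amounts of stored data, and Section \ref{clu} concludes.

\section{The discrete linear systems}\label{discre}

\subsection{The matrices}

We use the grid $\{1,\dots,M\}^d$ and extend grid vectors by zero to $\mathbb Z^d$. Norms are Euclidean or spectral. Put
\[
L=Mh,\qquad\mu=\Delta t/h^\alpha,\qquad\ell=\mu^{1/\alpha},\qquad N=(M/\ell)^d .
\]
Let $\Op(g)$ be the Fourier multiplier on $\mathbb Z^d$ with symbol $g$. The fractional centered difference has the generating function $|e^{\imath\xi}-1|^\alpha$ \cite{CD}. Hence $Tf$ is the restriction to the grid of $\Op(t)f$, where
\[
t(\xi)=\sum_{\nu=1}^d\varkappa(\xi_\nu)^\alpha,\qquad\varkappa(\xi_\nu)=\ell\,|e^{\imath\xi_\nu}-1|.
\]
With $D=\rho\Delta t\diag(|u^n|^2)$, $x=(u^{n+1}+u^{n-1})/2$ and $b=u^{n-1}$, one step of the scheme for (\ref{rfnse}) is
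\begin{equation}\label{sys}
Ax=b,\qquad A=I+\imath(T-D).
\end{equation}
Thus $\imath A=D-T+\imath I$, and the real block matrix of \cite{CYZ} represents $A$. As in \cite[Theorem 3.1]{CYZ}, we let $D$ range over the set $\mathbb D_\lambda$ of all diagonal matrices with entries in $[0,\lambda]$, where $\lambda>0$. Define
\[
a=\frac\lambda2,\qquad\omega=\sqrt{1+a^2},\qquad H=T-aI,\qquad W=\frac Da-I,\qquad G=(I+\imath H)^{-1},\qquad Z=WG .
\]
The matrices $A^{-1},W,G,Z$ have norm at most $1$, and
\begin{equation}\label{fact}
A=I+\imath H-\imath aW=(I-\imath aZ)G^{-1},\qquad\|(I-\imath aZ)^{-1}\|=\|I+\imath aWA^{-1}\|\le1+a .
\end{equation}
Since $r=a/(1+\omega)$, we also have
\begin{equation}\label{ident}
\omega-1=ar,\qquad a(1+r^2)=2r\omega,\qquad E_k=\frac a\omega r^k=a^{k+1}e_k(a),\qquad e_k(a):=\frac1{\omega(1+\omega)^k}.
\end{equation}

\subsection{The solvers}

\begin{definition}\label{model}
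Fix $T$, $\lambda$ and $b$. A map $x:\mathbb D_\lambda\to\mathbb C^{M^d}$ has depth $0$ if it is constant. It has depth at most $k$ if it is a finite sum
\[
x(D)=x_0+\sum_n L_n\,g_n(D)\,x_n(D).
\]
Here $x_0$ is a fixed vector, the $L_n$ are fixed real-linear maps, the $g_n:[0,\lambda]\to\mathbb C$ are arbitrary functions, and the $x_n$ have depth at most $k-1$. We set
\[
\Res_k(B)=\sup_{\|b\|=1}\ \inf_{\mathcal X}\ \sup_{D\in\mathbb D_\lambda}\ \min_{x\in\mathcal X}\|b-Ax(D)\|,
\]
where $\mathcal X$ ranges over all lists of at most $2^B$ maps of depth at most $k$.
\end{definition}

The best member of the list is selected with full knowledge of $D$ and $b$. Its index may encode shifts, Krylov coefficients, a coarse matrix or any other result of a setup phase. We impose no bound on the number of terms in a pass, or on the norm or cost of the $L_n$.

For example, the preconditioners of \cite{CYZ} with parameter $\omega_0>0$ are, in complex notation,
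\begin{equation}\label{F}
F=\frac1{2\omega_0}(\omega_0I+\imath\widetilde T)\bigl((\omega_0+1)I-\imath D\bigr).
\end{equation}
The symmetric matrix $\widetilde T$ is $T$, its $\tau$-approximation or its Strang circulant approximation, and $\|\widetilde T\|\le4d\mu$. Writing $A=\imath T+(I-\imath D)$ shows that each of $F^{-1}$ and $AF^{-1}$ raises the depth by at most one. Starting from zero, the $k$-th stationary or GMRES iterate has the form
\begin{equation}\label{krylov}
\sum_{n=0}^{k-1}\gamma_nF^{-1}(AF^{-1})^nb .
\end{equation}
For given coefficients $\gamma_n$, it has depth at most $k$.

\begin{lemma}\label{degree}
Suppose that every diagonal entry of $W$ is either a constant or one of finitely many variables $y_1,y_2,\ldots\in\{\pm1\}$. Then a map of depth at most $k$ is a polynomial of total degree at most $k$ in these variables.
\end{lemma}

{\em Proof.} Each entry of $g_n(D)$ is a function of one sign, so it is affine in that sign. Real-linear maps commute with real monomials. The claim follows by induction on $k$. $\hfill\square$

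\section{The shifted TBAN iteration method}\label{iter}

The following method carries its residual in the form $f_n+Wg_n$. Each step uses one product with $W$ and one shifted Toeplitz solve.

\begin{method}[The shifted TBAN iteration method]\label{meth}
Let $x_0=(\omega^2I+\imath H)^{-1}b$, $f_0=a^2x_0$ and $g_0=\imath ax_0$. For $n=0,1,\dots$, compute
\[
\left\{\begin{aligned}
&\tilde f_n=f_n+\imath rg_n,\qquad\tilde g_n=g_n+\imath rf_n,\\
&(\omega I+\imath H)z_n=\tilde f_n+W\tilde g_n,\\
&x_{n+1}=x_n+z_n,\qquad f_{n+1}=r(az_n-\imath g_n),\qquad g_{n+1}=\imath(az_n-rf_n).
\end{aligned}\right.
\]
\end{method}

\begin{theorem}\label{upper}
For every Hermitian $T$, every $D\in\mathbb D_\lambda$ and every $k\ge0$, Method \ref{meth} satisfies $\|b-Ax_k\|\le E_k\|b\|$. In particular, $\Res_k(0)\le E_k$.
\end{theorem}

{\em Proof.} The vectors $x_n,f_n,g_n$ have depth at most $n$. We have $b-Ax_0=f_0+Wg_0$. Since $A=(\omega I+\imath H)-arI-\imath aW$,
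\[
f_n+Wg_n-Az_n=(arz_n-\imath rg_n)+W(\imath az_n-\imath rf_n)=f_{n+1}+Wg_{n+1}.
\]
Hence $b-Ax_n=f_n+Wg_n$ for all $n$. Define
\begin{equation}\label{energy}
\mathcal E(f,g)=\|f\|^2+\|g\|^2+2\operatorname{Re}(f^*Wg)=\|f+Wg\|^2+\|g\|^2-\|Wg\|^2 .
\end{equation}
The first expression is symmetric in $f$ and $g$, and the second is at least $\|f+Wg\|^2$. Expanding the first expression gives
\begin{equation}\label{rot}
\mathcal E(\tilde f_n,\tilde g_n)=(1+r^2)\,\mathcal E(f_n,g_n).
\end{equation}
By (\ref{ident}), the recurrence implies
\[
\tilde f_{n+1}=-\imath r\tilde g_n,\qquad\tilde g_{n+1}=-\imath r(\tilde f_n-2\omega z_n).
\]
The vector $\tilde f_n-2\omega z_n+W\tilde g_n=(-\omega I+\imath H)z_n$ has the same norm as $(\omega I+\imath H)z_n=\tilde f_n+W\tilde g_n$. By symmetry and the second expression in (\ref{energy}),
\[
\mathcal E(\tilde f_{n+1},\tilde g_{n+1})=r^2\,\mathcal E(\tilde f_n-2\omega z_n,\tilde g_n)=r^2\,\mathcal E(\tilde f_n,\tilde g_n).
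\]
Together with (\ref{rot}), this yields
\[
\|b-Ax_k\|^2\le\mathcal E(f_k,g_k)=r^{2k}\mathcal E(f_0,g_0)=r^{2k}a^2\omega^2\|x_0\|^2\le r^{2k}\frac{a^2}{\omega^2}\|b\|^2 .
\]
$\hfill\square$

\begin{remark}
If $W^2=I$, then $z_n=2\omega(\omega I+\imath H)^{-1}((\omega+1)I-\imath aW)^{-1}(b-Ax_n)$. This is a TBAN step for the pair $T-aI$, $D-aI$, with the half-steps interchanged. The factor $r$ is due to this shift alone. The starting vector and the two auxiliary vectors provide the constant $2r/(1+r^2)$ for every $D$.
\end{remark}

\section{Lower bounds}\label{low}

From now on, $d$, $\alpha$, $k\ge0$, $\Lambda>0$ and $\epsilon\in(0,1)$ are fixed, and $0<\lambda\le\Lambda$. The positive constants $c,C$ and those in $\OO(\cdot)$ depend only on these five quantities, and they may change from line to line. Note that $e_*\le e_k(a)\le1$, where $e_*=e_k(\Lambda/2)$.

\subsection{Polynomial approximation on arrays of signs}

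Firstly, we study a problem without matrices. In this subsection, $a\in[0,\Lambda/2]$ is a free parameter.

\begin{lemma}[\cite{FR}; {\cite[Proposition 4.9]{BLO}}]\label{growth}
If $P$ is a complex polynomial of degree at most $k+1$ and $s>0$, then
\[
|P(\pm\imath s)|\le\sqrt{1+s^2}\,\bigl(s+\sqrt{1+s^2}\bigr)^k\max_{[-1,1]}|P| .
\]
\end{lemma}

A probability measure $\mathsf m$ on $[-1,1]$ defines a law $\pi$ on $\{\pm1\}^q$ as follows. Draw $\zeta$ from $\mathsf m$, and then draw $q$ independent signs with mean $\zeta$. We write $\bar\sigma$ for the average of the entries of $\sigma\in\{\pm1\}^q$.

\begin{lemma}\label{onerow}
There is an integer $q=q(k,\Lambda,\epsilon)$ with the following property. For every $a\in[0,\Lambda/2]$ there is a measure $\mathsf m$ with $\mathsf m(\{0\})\ge\epsilon/4$ such that
\[
\sum_{\sigma\in\{\pm1\}^q}\pi(\sigma)\,\bigl|(\imath\bar\sigma)^{k+1}-(1-\imath a\bar\sigma)v(\sigma)\bigr|^2\ge(1-\epsilon/2)^2e_k(a)^2
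\]
for all complex polynomials $v$ of degree at most $k$.
\end{lemma}

{\em Proof.} On polynomials of degree at most $k+1$, let $\mathcal L(P)=a^{k+1}P(-\imath/a)$, defined at $a=0$ by continuity. Lemma \ref{growth} gives $e_k(a)|\mathcal L(P)|\le\max_{[-1,1]}|P|$. By the Hahn--Banach and Riesz theorems, there is a probability measure $\mathsf m_0$ with $e_k(a)|\mathcal L(P)|\le\int|P|\,\mathrm d\mathsf m_0$ for all such $P$. Put $\mathsf m=(1-\epsilon/4)\mathsf m_0+(\epsilon/4)\delta_0$.

Let $R(\sigma)$ be the expression inside the modulus, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$. We may assume that $\|R\|_\pi\le1$. Then $\|v\|_\pi\le2$, because $|v|\le1+|R|$. We may also assume that $v$ is multilinear, so that $p(\zeta)=\E[v\mid\zeta]$ is a polynomial of degree at most $k$. The polynomial $P(\zeta)=(\imath\zeta)^{k+1}-(1-\imath a\zeta)p(\zeta)$ satisfies $\mathcal L(P)=1$. Since $\E[(\bar\sigma-\zeta)^2\mid\zeta]\le1/q$,
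\[
\bigl|P(\zeta)-\E[R\mid\zeta]\bigr|\le q^{-1/2}\Bigl(k+1+a\,\E[|v|^2\mid\zeta]^{1/2}\Bigr).
\]
Integration gives
\[
(1-\epsilon/4)e_k(a)\le\int|P|\,\mathrm d\mathsf m\le\|R\|_\pi+(k+1+\Lambda)q^{-1/2}.
\]
It remains to choose $q$ so that the last term is at most $\epsilon e_*/4$. $\hfill\square$

For an array $y\in\{\pm1\}^{J\times q}$ with rows $y_1,\dots,y_J$, put
\[
X=\diag(\bar y_1,\dots,\bar y_J),\qquad\mathbf e=J^{-1/2}(1,\dots,1)^\top .
\]
The next lemma shows that beating Lemma \ref{onerow} on average over many rows is exponentially unlikely. Each component of $v$ may depend on all the rows, and no bound on $v$ is assumed.

\begin{lemma}\label{product}
Let $q$ and $\pi$ be as in Lemma \ref{onerow}, and let the rows of $y$ be independent with law $\pi$. For every $J\ge1$ and every polynomial map $v:\{\pm1\}^{J\times q}\to\mathbb C^J$ of degree at most $k$,
\[
\PP\Bigl(\bigl\|(\imath X)^{k+1}\mathbf e-(I-\imath aX)v(y)\bigr\|\le(1-\epsilon)e_k(a)\Bigr)\le Ce^{-cJ}.
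\]
\end{lemma}

{\em Proof.} Put $\kappa=(1-\epsilon/2)^2e_k(a)^2\le1$, $\gamma=\epsilon e_*^2/4$ and $K=2^{q+2}/\epsilon$. Then $\pi(\sigma)\ge1/K$ for all $\sigma$. Define the truncated losses
\[
\psi_j(y)=\min\Bigl\{K,\ \bigl|(\imath\bar y_j)^{k+1}-(1-\imath a\bar y_j)\sqrt J\,v_j(y)\bigr|^2\Bigr\}.
\]
The event in the lemma is contained in $S=\{y:J^{-1}\sum_j\psi_j(y)\le\kappa-\gamma\}$.

{\em Step 1: boxes.} For two arrays $y^+,y^-$ and $\sigma\in\{\pm1\}^q$, let $y^\sigma$ be the array whose $l$-th column is the $l$-th column of $y^{\sigma_l}$. Call a row index $j$ aligned if $y_j^+=(1,\dots,1)$ and $y_j^-=(-1,\dots,-1)$. Let $\mathcal A$ be the set of aligned indices. For $j\in\mathcal A$ we have $y^\sigma_j=\sigma$. Every entry of $y^\sigma$ is affine in $\sigma$, so $v_j(y^\sigma)$ has degree at most $k$ in $\sigma$. Therefore
\begin{equation}\label{aligned}
\sum_\sigma\pi(\sigma)\psi_j(y^\sigma)\ge\kappa\qquad(j\in\mathcal A).
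\end{equation}
Indeed, this is Lemma \ref{onerow} if no truncation occurs. Otherwise one term is already at least $1$.

{\em Step 2: a large set contains many boxes.} Let $\beta=2^{-q-2}\gamma$ and
\[
\Psi_\sigma(y)=\frac1J\sum_{j:\,y_j=\sigma}\psi_j(y)\in[0,K].
\]
By the pigeonhole principle, there is a set $S'\subset S$ on which every $\Psi_\sigma$ varies by at most $\beta$, with $\PP(S')\ge(1+K/\beta)^{-2^q}\PP(S)$.

Draw $\zeta_1,\dots,\zeta_J$ independently from $\mathsf m$. Given these, draw all entries of $y^+$ and $y^-$ independently, with mean $\zeta_j$ in row $j$. Each $y^\sigma$ then has the same law as $y$. Given the $\zeta_j$, the columns are independent. One application of the Cauchy--Schwarz inequality per column, followed by Jensen's inequality, gives
\begin{equation}\label{box}
\PP(y^\sigma\in S'\text{ for all }\sigma)\ge\E\bigl[\PP(S'\mid\zeta_1,\dots,\zeta_J)^{2^q}\bigr]\ge\PP(S')^{2^q}.
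\end{equation}

{\em Step 3: $S'$ contains few boxes.} The pairs $(y_j^+,y_j^-)$ are independent and identically distributed. Each index is aligned with probability $p_0\ge4^{-q}\epsilon/4$. Conditionally on $y^\sigma$ alone, the events $\{j\in\mathcal A\}$ remain independent. Their conditional probability is $p_0/\pi(\sigma)$ if $y_j^\sigma=\sigma$, and zero otherwise. Hence
\[
Y_\sigma=\frac{\pi(\sigma)}{p_0J}\sum_{j\in\mathcal A}\psi_j(y^\sigma)
\]
is conditionally an average of $J$ independent variables in $[0,K/p_0]$, and its conditional mean is $\Psi_\sigma(y^\sigma)$. By Hoeffding's inequality \cite{Hoe}, the inequalities
\begin{equation}\label{typical}
|\mathcal A|\ge(1-\beta)p_0J,\qquad Y_\sigma\le\Psi_\sigma(y^\sigma)+\beta\quad\text{for all }\sigma
\end{equation}
hold except with probability at most $(2^q+1)\exp(-2J\beta^2p_0^2/K^2)$.

Suppose that (\ref{typical}) holds and that all $y^\sigma$ lie in $S'$. Fix $y'\in S'$. Summing (\ref{aligned}) over $\mathcal A$ gives
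\[
(1-\beta)\kappa\le\sum_\sigma Y_\sigma\le\sum_\sigma\Psi_\sigma(y')+2^{q+1}\beta\le\kappa-\gamma+2^{q+1}\beta .
\]
This contradicts the choice of $\beta$. By (\ref{box}), therefore, $\PP(S')^{2^q}\le(2^q+1)\exp(-2J\beta^2p_0^2/K^2)$. $\hfill\square$

\subsection{Striped potentials and wave packets}

Secondly, we realize the matrix $X$ inside the system (\ref{sys}). Split $\{1,\dots,M\}$ into consecutive intervals of length $s$, of which the last may be shorter. Products of such intervals are called cells. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each cell.

\begin{lemma}\label{average}
Every grid vector $f$ satisfies
\begin{equation}\label{poincare}
\|(I-\Pi)f\|^2\le2(s/\ell)^\alpha f^*Tf .
\end{equation}
Moreover, let $V$ be Hermitian with $\|V\|\le\Lambda$, and let $R=(I+\imath(T-V))^{-1}$. If $\Pi Y\Pi=0$, then
\[
\|RYR\|\le C(s/\ell)^{\alpha/2}\|Y\| .
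\]
\end{lemma}

{\em Proof.} Let $d=1$. The bound $|e^{\imath n\xi}-1|\le\min\{2,n|e^{\imath\xi}-1|\}$ gives $|e^{\imath n\xi}-1|^2\le2n^\alpha|e^{\imath\xi}-1|^\alpha$. By Parseval's identity,
\[
\sum_p|f_{p+n}-f_p|^2\le2(n/\ell)^\alpha f^*Tf .
\]
A cell of length $s'\le s$ contributes
\[
\frac1{s'}\sum_{p<p'}|f_p-f_{p'}|^2\le\sum_{p<p'}\frac{|f_p-f_{p'}|^2}{p'-p}
\]
to $\|(I-\Pi)f\|^2$, where $p,p'$ run over the cell. Summing over the cells and using $\sum_{n<s}n^{\alpha-1}\le s^\alpha$ proves (\ref{poincare}). For general $d$, the projection $\Pi$ is a product of commuting projections $\Pi_\nu$, one for each direction. Thus $I-\Pi\preceq\sum_\nu(I-\Pi_\nu)$, and we apply the case $d=1$ on every grid line.

If $f=Rg$ or $f=R^*g$, then $\|f\|\le\|g\|$ and $f^*(T-V)f=\pm\operatorname{Im}f^*g$. Hence $f^*Tf\le(1+\Lambda)\|g\|^2$. By (\ref{poincare}), both $(I-\Pi)R$ and $R(I-\Pi)$ have norm $\OO((s/\ell)^{\alpha/2})$. The identity $Y=(I-\Pi)Y+\Pi Y(I-\Pi)$ completes the proof. $\hfill\square$

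Let $s$ be a multiple of $q$, and let $m\le M$ be a multiple of $s$. The grid contains
\[
J=\lfloor M/m\rfloor^d\ge\bigl(M/(2m)\bigr)^d
\]
disjoint blocks $Q_j=o_j+\{1,\dots,m\}^d$ with $o_j\in m\mathbb Z^d$. Cut every cell of $Q_j$ into $q$ stripes of equal width in the first coordinate. For $y\in\{\pm1\}^{J\times q}$, let $W$ equal $y_{j,l}$ on the $l$-th stripe of every cell of $Q_j$, and let $W=1$ outside the blocks. Then $D=a(I+W)$ has entries in $\{0,\lambda\}$. Let $\overline W$ be the diagonal matrix of the cell averages of $W$. It equals $\bar y_j$ on $Q_j$. Lemma \ref{average} with $V=aI$ gives
\begin{equation}\label{homog}
\|G(W-\overline W)G\|\le C(s/\ell)^{\alpha/2}.
\end{equation}

Fix a nonzero smooth function $\varphi$ supported in $[1/4,3/4]^d$. Given $\varkappa_0\in[0,2\ell]$, choose $\xi_0$ with $\varkappa(\xi_0)=\varkappa_0$. Let $\Phi$ be the matrix whose $j$-th column is
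\[
e^{\imath\xi_0(p_1+\dots+p_d)}\,\varphi\bigl((p-o_j)/m\bigr),\qquad p\in\mathbb Z^d,
\]
normalized to unit length. Then $\Phi^*\Phi=I$ and $\Phi^*\overline W=X\Phi^*$. We take the right-hand side $b=\Phi\mathbf e$, which has unit norm and does not depend on $y$.

Put $\varsigma(\xi)=\sum_\nu|\varkappa(\xi_\nu)-\varkappa_0|$. For every integer $n\ge1$ there is a constant $C_n$ such that
\begin{equation}\label{packet}
\|\Op(\varsigma^n)\Phi\|\le C_n(\ell/m)^n\qquad\text{for }m\ge C_n .
\end{equation}
To see this, remove the factor $e^{\imath\xi_0(p_1+\dots+p_d)}$ and use $|\varkappa(\xi_0+\xi_\nu)-\varkappa_0|\le\ell|e^{\imath\xi_\nu}-1|$. It then suffices to bound the $n$-th differences of the normalized envelopes. These have norm at most $C_nm^{-n}$, and their supports are disjoint.

Finally, let $x$ have depth at most $k$, and define
\[
\varrho=a^{-k-1}(b-Ax),\qquad z=a^{-k-1}\Bigl(G^{-1}x-\sum_{n=0}^k(\imath aZ)^nb\Bigr).
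\]
By Lemma \ref{degree}, $z$ is a polynomial of degree at most $k$ in $y$. By (\ref{fact}),
\begin{equation}\label{born}
\varrho=(\imath Z)^{k+1}b-(I-\imath aZ)z .
\end{equation}
This normalization keeps the estimates below uniform as $\lambda\to0$.

\subsection{Optimality of the shifted iteration}

\begin{theorem}\label{lower}
There are $c,C>0$ such that, for $0<\lambda\le\Lambda$, $\mu\ge C$, $N\ge C$ and $0\le B\le cN$,
\[
\Res_k(B)\ge(1-\epsilon)E_k .
\]
The bound holds even if the entries of $D$ are restricted to $\{0,\lambda\}$.
\end{theorem}

{\em Proof.} Take $q$ and $\pi$ from Lemma \ref{product}, with $\epsilon/2$ in place of $\epsilon$. Let $\delta\in(0,1)$ be a small constant to be fixed below. The constants in $\OO(\delta)$ do not depend on $\delta$. Choose $s=q\lfloor\delta^2\ell/q\rfloor$ and $\varkappa_0=(a/d)^{1/\alpha}$, and let $m$ be the least multiple of $s$ with $m\ge\ell/\delta$. If $\mu$ and $N$ are large in terms of $\delta$, these choices are admissible and $J\ge(\delta/4)^dN$.

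Since $\varkappa_0$ is bounded and $1<\alpha\le2$, we have $|t-a|\le C(\varsigma+\varsigma^2)$. Hence (\ref{packet}) gives $\|H\Phi\|=\OO(\delta)$, and so $\Phi^*G=\Phi^*-\imath\Phi^*HG=\Phi^*+\OO(\delta)$. Using (\ref{homog}), we obtain, uniformly in $y$,
\begin{align}
\Phi^*Z&=\Phi^*GWG+\OO(\delta)=\Phi^*G\overline WG+\OO(\delta)\nonumber\\
&=X\Phi^*G+\OO(\delta)=X\Phi^*+\OO(\delta).\label{inter}
\end{align}

Let $x$ have depth at most $k$, and consider an array $y$ for which $\|b-Ax\|\le(1-\epsilon)E_k$. Then $\|\varrho\|\le(1-\epsilon)e_k(a)\le1$. By (\ref{born}) and (\ref{fact}), $\|z\|\le2(1+a)$. Applying $\Phi^*$ to (\ref{born}) and using (\ref{inter}) gives
\[
\bigl\|(\imath X)^{k+1}\mathbf e-(I-\imath aX)\Phi^*z\bigr\|\le(1-\epsilon)e_k(a)+\OO(\delta).
\]
Fix $\delta$ so that the last term is at most $\epsilon e_*/2$. By Lemma \ref{product} with $v=\Phi^*z$, such arrays have probability at most $Ce^{-cJ}$.

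For a list of $2^B$ maps, the union of these events has probability at most $2^BCe^{-cJ}$. This is less than $1$ when $N$ is large and $B/N$ is small. Hence some $y$ defeats every map in the list. $\hfill\square$

The coefficients of GMRES in exact arithmetic are not finite strings of bits, but they can be rounded.

\begin{theorem}\label{gmres}
There are $c,C>0$ with the following property. Let $0<\lambda\le\Lambda$, $\mu\ge C$, $N\ge C$ and $\log(\mu/\lambda)\le cN$. Let $F$ be one of the preconditioners (\ref{F}), with $(1+\Lambda)^{-1}\le\omega_0\le1+\Lambda$. Consider left or right preconditioned GMRES with zero initial guess, in exact arithmetic, in either the complex or the real block form. Then, for some $D\in\mathbb D_\lambda$ and $b\ne0$, its $k$-th iterate satisfies $\|b-Ax_k\|\ge(1-\epsilon)E_k\|b\|$.
\end{theorem}

{\em Proof.} Let $\mathcal K$ be the preconditioned matrix. The matrices $\mathcal K^{-1}$ and $AF^{-1}$ have norm at most $C\mu$. Write an optimal residual polynomial of least degree as $\prod_n(1-\beta_n\zeta)$. In the real case it is also optimal among complex polynomials, as one sees by taking real parts.

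Each $\beta_n$ minimizes $\|w-\beta\mathcal Kw\|$ over $\beta\in\mathbb C$, where $w\ne0$ is the vector produced by the other factors. Hence $|\beta_n|\le\|w\|/\|\mathcal Kw\|\le C\mu$, and the coefficients in (\ref{krylov}) are $\OO(\mu^k)$. Round them to a lattice of spacing $cE_k\mu^{-k}$, so that the residual changes by at most $\epsilon E_k\|b\|/2$. Since $E_k\ge c\lambda^{k+1}$, the rounded iterates belong to a list with $B=\OO(\log(\mu/\lambda))$. The proof of Theorem \ref{lower}, with $\epsilon/2$ in place of $\epsilon$, now provides $D$ and $b$. $\hfill\square$

\begin{remark}
Under the assumptions of Theorem \ref{lower}, the bounds of \cite{CYZ} compare with the optimum as follows.
\begin{enumerate}
\item We have $\log(1/\sigma^\star)=\operatorname{arcsinh}(1/\lambda)$ and $\log(1/r)=\operatorname{arcsinh}(2/\lambda)$. Thus $(\sigma^\star)^2<r<\sigma^\star$. The best possible gain in the convergence exponent is less than $2$, and it tends to $2$ as $\lambda\to\infty$.
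\item Fix the domain, $\rho$ and a bound on $|u|$, and let $\Delta t\to0$. Then $N\to\infty$ and $E_k\sim2(\lambda/4)^{k+1}$. So the order $\OO(\Delta t)$ per step in \cite[Remark 3.1]{CYZ} cannot be improved with $o(\Delta t^{-d/\alpha})$ bits.
\item Since $E_k\ge(a/\omega)e^{-2k/\lambda}$, the worst-case number of passes for a fixed tolerance grows linearly with $\lambda$. Here $c$ and $C$ depend on $\lambda$ and on the tolerance.
\end{enumerate}
\end{remark}

\section{Preconditioning with more stored data}\label{precon}

Firstly, we show that the restriction $B\le cN$ has the right order. The stored data in the next theorem do not depend on $b$.

\begin{theorem}\label{twolevel}
Let $k\ge1$. There is $C>0$ such that the following holds for $0<\lambda\le\Lambda$, $\mu\ge C$ and $N\ge1$. There is a list of at most $2^{CN}$ Hermitian matrices of rank at most $CN$ such that, for every $D\in\mathbb D_\lambda$, some $V$ in the list satisfies
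\[
\|(I-AP^{-1})^{k+1}\|\le\epsilon E_k,\qquad P=I+\imath(T-V).
\]
In particular, $\Res_k(CN)\le\epsilon E_k$.
\end{theorem}

{\em Proof.} For a small constant $\delta>0$, use cells of side $s=\lfloor\delta^2\ell\rfloor$. There are $\OO(\delta^{-2d}N)$ of them. Let $\widetilde D$ be the diagonal matrix of the cell averages of $D$, rounded down to multiples of $\delta\lambda$, and put $V=\widetilde D\Pi$. For fixed $\delta$, both the rank of $V$ and the logarithm of the number of possible $V$ are $\OO(N)$.

We have $\|D-V\|\le\lambda$ and $\|\Pi D\Pi-V\|\le\delta\lambda$. Lemma \ref{average} with $Y=D-\Pi D\Pi$ therefore gives $\|P^{-1}(D-V)P^{-1}\|=\OO(\delta\lambda)$. Since $I-AP^{-1}=\imath(D-V)P^{-1}$ and $k\ge1$, it follows that
\[
\|(I-AP^{-1})^{k+1}\|=\OO(\delta\lambda^{k+1}).
\]
This is at most $\epsilon E_k$ for small $\delta$. For fixed $V$, the vector $P^{-1}\sum_{n=0}^k(I-AP^{-1})^nb$ has depth at most $k$, and its residual is $(I-AP^{-1})^{k+1}b$. $\hfill\square$

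Secondly, we estimate the gain beyond the threshold. Recall that $\vartheta=(1+B/N)^{\alpha/d}$. In the next theorem the stored data depend on $b$ as well as on $D$.

\begin{theorem}\label{largeupper}
For $0<\lambda\le\Lambda$, $N\ge1$ and $B\ge0$, we have $\Res_k(B)\le C\lambda^{k+1}\vartheta^{-k}$.
\end{theorem}

{\em Proof.} Let $\theta\ge1$ and $s=\max\{1,\lfloor\ell(4\theta)^{-1/\alpha}\rfloor\}$. The projection $\Pi$ is injective on the spectral subspace of $T$ for $[0,\theta]$. This is trivial for $s=1$ and follows from (\ref{poincare}) otherwise. So that subspace has dimension $\OO(N\theta^{d/\alpha})$. Consequently, the number $n_G(\theta)$ of singular values $s_j$ of $G$ that exceed $1/\theta$ is $\OO(N\theta^{d/\alpha})$.

The image of the unit ball under $G$ is an ellipsoid. Projecting onto its $n_G(\theta)$ longest complex axes and comparing volumes, we find a $(2/\theta)$-net $\mathcal N$ of it with
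\[
\log|\mathcal N|\le2\sum_{s_j>1/\theta}\log(3\theta s_j)=2n_G(\theta)\log3+2\int_1^\theta n_G(\theta')\frac{\mathrm d\theta'}{\theta'}=\OO(N\theta^{d/\alpha}).
\]

Let $\|b\|=1$ and $f_0=Z(I-\imath aZ)^{-1}b$, so that $\|f_0\|\le1+a$. For $n=1,\dots,k$, choose $w_n\in(1+a)(2/\theta)^{n-1}\mathcal N$ with $\|Gf_{n-1}-w_n\|\le(1+a)(2/\theta)^n$, and put $f_n=W(Gf_{n-1}-w_n)$. Then $Zf_{n-1}=Ww_n+f_n$, and (\ref{fact}) gives
\[
A^{-1}b=G\sum_{n=0}^k(\imath aZ)^nb+(\imath a)^{k+1}G\Bigl(\sum_{n=1}^kZ^{k-n}Ww_n+f_k\Bigr).
\]
For given $w_1,\dots,w_k$, omitting $f_k$ leaves a map of depth at most $k$. Its residual $(\imath a)^{k+1}(I-\imath aZ)f_k$ has norm $\OO(\lambda^{k+1}\theta^{-k})$. Specifying the $w_n$ takes $\OO(N\theta^{d/\alpha})$ bits. If $\vartheta$ is large, we may thus take $\theta=c\vartheta$. If $\vartheta$ is bounded, the claim follows from Theorem \ref{upper}. $\hfill\square$

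Finally, we show that this exponent is optimal up to one pass and an arbitrarily small loss. We move the wave packets to a higher frequency, so that more blocks fit into the grid.

\begin{theorem}\label{largelower}
There are $c,C>0$ such that, for $0<\lambda\le\Lambda$, $N\ge1$, $B\ge0$ and $\mu\ge C\vartheta^C$,
\[
\Res_k(B)\ge c\,\lambda^{k+1}\vartheta^{-k-1-\epsilon}.
\]
\end{theorem}

{\em Proof.} Take $q$ and $\pi$ from Lemma \ref{product}, with the parameters $a$ and $\epsilon$ of that lemma set to $0$ and $1/2$. Let $C_0$ be a large constant to be fixed at the end. The constants in $\OO(\cdot)$ do not depend on it. Put
\[
\epsilon_1=\frac{\epsilon}{k+1},\qquad\theta=(C_0\vartheta)^{1+\epsilon_1},\qquad\varkappa_0=\theta^{1/\alpha},\qquad s=q .
\]
Let $m$ be the least multiple of $q$ with $m\ge\ell(C_0\vartheta)^{-1/\alpha}$. The hypothesis on $\mu$ allows us to assume that $\mu\ge\theta^{2k+8}$. For large $C_0$, the integer $m$ is then large, $m\le M$, and
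\begin{equation}\label{JK}
J\ge4^{-d}C_0^{d/\alpha}(N+B),\qquad K:=m\varkappa_0/\ell\ge\theta^{\epsilon_1/4}.
\end{equation}

We first approximate $G^*$ on the wave packets by a banded operator. Introduce the trigonometric polynomials $\chi_\nu=\varkappa(\xi_\nu)^2/\varkappa_0^2-1$. Since $|\chi|\le2\varsigma/\varkappa_0+(\varsigma/\varkappa_0)^2$, estimate (\ref{packet}) gives $\|\Op(|\chi|^n)\Phi\|\le C_nK^{-n}$ for each fixed $n$. The symbol of $I-\imath H$ is $1/g$, where
\[
g(\chi)=\Bigl(1+\imath a-\imath\theta\sum_\nu(1+\chi_\nu)^{\alpha/2}\Bigr)^{-1}.
\]
For large $\theta$, every derivative of $\theta g$ is bounded on $|\chi|\le1/2$, uniformly in $\theta$ and $a$. Moreover, $c\le\theta|g(0)|\le C$. Let $n_0=\lceil4(k+3)/\epsilon_1\rceil$, and let $\hat g$ be the Taylor polynomial of $g$ at $0$ of degree $n_0-1$. For all $\chi\in[-1,\infty)^d$,
\[
|1/g|\le C\theta(1+|\chi|),\qquad|\hat g-g(0)|\le C\theta^{-1}(|\chi|+|\chi|^{n_0}),\qquad|\hat g/g-1|\le C|\chi|^{n_0}.
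\]
The last bound is Taylor's theorem for $|\chi|\le1/2$. For $|\chi|>1/2$, it follows from the degree of $\hat g$ and the first bound.

Put $\Phi_n=\Op(\hat g^n)\Phi$ for $0\le n\le k+2$. The operator $\Op(\hat g)$ has bandwidth less than $n_0$, so the $j$-th column of $\Phi_n$ is supported in $Q_j$. Hence $\Phi_n^*\overline W=X\Phi_n^*$. The bounds on the symbols give $\|\Phi_n-g(0)^n\Phi\|=\OO(\theta^{-n}/K)$ and, for $n\le k+1$,
\[
\|(I-\imath H)\Phi_n\|=\OO(\theta),\qquad\|(I-\imath H)\Phi_{n+1}-\Phi_n\|=\OO(K^{-n_0})=\OO(\theta^{-k-3}).
\]
The first of these estimates and (\ref{homog}) imply $\|\Phi_n^*(W-\overline W)G\|=\OO(\theta\mu^{-1/2})=\OO(\theta^{-k-3})$. The second implies $\Phi_n^*G=\Phi_{n+1}^*+\OO(\theta^{-k-3})$. Therefore $\Phi_n^*Z=X\Phi_{n+1}^*+\OO(\theta^{-k-3})$. With $g_0=\overline{g(0)}$, iteration yields
\begin{equation}\label{high}
\Phi^*Z^n=g_0^nX^n\Phi^*+\OO(\theta^{-n}/K+\theta^{-k-3}),\qquad n\le k+2 .
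\end{equation}

Now let $x$ have depth at most $k$. Solving (\ref{born}) for $z$ gives
\[
z=(\imath Z)^{k+1}b+a(\imath Z)^{k+2}(I-\imath aZ)^{-1}b-(I-\imath aZ)^{-1}\varrho .
\]
The polynomial $v=g_0^{-k-1}\Phi^*z$ has degree at most $k$. By (\ref{high}) and (\ref{fact}), it satisfies
\[
\|(\imath X)^{k+1}\mathbf e-v\|=\OO\bigl(K^{-1}+\theta^{-1}+\theta^{k+1}\|\varrho\|\bigr).
\]
If $C_0$ is large and $\|\varrho\|\le c\,\theta^{-k-1}$ with $c$ small, the right-hand side is at most $e_k(0)/2$. By Lemma \ref{product}, this event has probability at most $Ce^{-cJ}$. By (\ref{JK}), we can fix $C_0$ so that $2^BCe^{-cJ}<1$. For any list of $2^B$ maps, some $y$ then makes every residual larger than $c\,a^{k+1}\theta^{-k-1}$. Since $\theta^{k+1}=(C_0\vartheta)^{k+1+\epsilon}$, the theorem follows. $\hfill\square$

\begin{remark}
For $B\ge N$, the factor per pass in Theorems \ref{largeupper} and \ref{largelower} is
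\[
\lambda/\vartheta\asymp\rho\max|u|^2\,L^\alpha B^{-\alpha/d}.
\]
It depends on the amount of stored data and no longer on $\Delta t$.
\end{remark}

\section{Concluding remarks}\label{clu}

For fixed $k$, bounded $\lambda$ and large $\mu$ and $N$, the shifted TBAN iteration is asymptotically optimal in the worst case, including its constant, among solvers of depth $k$ that store $o(N)$ bits. For $k\ge1$, a better guarantee becomes possible at the order of $N=L^d\Delta t^{-d/\alpha}$ bits, independently of the mesh size.

These results have four limitations. First, the constants depend on $k$, and the proof of Lemma \ref{product} makes them far too poor for quantitative use. Second, the hard potentials oscillate on a scale below $\Delta t^{1/\alpha}$. They belong to the class covered by the convergence theorem of \cite{CYZ}, but we do not claim that they arise along a smooth solution of (\ref{rfnse}). There is thus no conflict with the small iteration counts reported there. Third, the upper bounds count exact Toeplitz and coarse solves as free, and we have not analyzed Method \ref{meth} with $\tau(T)$ in place of $T$. Fourth, we have not closed the gap between the exponents $k$ and $k+1$ in Section \ref{precon}.

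\begin{thebibliography}{99}

\bibitem{Aar} S. Aaronson, Limitations of quantum advice and one-way communication, Theory Comput. 1 (2005), 1--28.

\bibitem{BGN} Z.-Z. Bai, G. H. Golub, M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl. 24 (2003), 603--626.

\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf, Quantum lower bounds by polynomials, J. ACM 48 (2001), 778--797.

\bibitem{BLO} L. Bos, N. Levenberg, J. Ortega-Cerd\`a, Optimal polynomial prediction measures and extremal polynomial growth, Constr. Approx. 54 (2021); arXiv:1912.12462 (numbering as in the arXiv version).

\bibitem{CD} C. \c{C}elik, M. Duman, Crank--Nicolson method for the fractional diffusion equation with the Riesz fractional derivative, J. Comput. Phys. 231 (2012), 1743--1750.

\bibitem{CEMMU} Cecilia Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955.

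\bibitem{CYZ} Chao Chen, X. Yang, F.-Y. Zhang, Sine-transform-based fast solvers for Riesz fractional nonlinear Schr\"odinger equations with attractive nonlinearities, arXiv:2410.03643.

\bibitem{CY} Y. Cheng, X. Yang, A fast normal splitting preconditioner for attractive coupled nonlinear Schr\"odinger equations with fractional Laplacian, arXiv:2310.11740.

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

\bibitem{Erd} P. Erd\H{o}s, On extremal problems of graphs and generalized graphs, Israel J. Math. 2 (1964), 183--190.

\bibitem{EM} D. J. Eyre, G. W. Milton, A fast numerical scheme for computing the response of composites using grid refinement, Eur. Phys. J. Appl. Phys. 6 (1999), 41--47.

\bibitem{FR} R. Freund, S. Ruscheweyh, On a class of Chebyshev approximation problems which arise in connection with a conjugate gradient type algorithm, Numer. Math. 48 (1986), 525--542.

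\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963), 13--30.

\bibitem{LC} G. H. Low, I. L. Chuang, Hamiltonian simulation by qubitization, Quantum 3 (2019), 163.

\bibitem{MP} M. Minsky, S. Papert, Perceptrons, MIT Press, 1969.

\bibitem{OLV} G. Osnabrugge, S. Leedumrongwatthanakun, I. M. Vellekoop, A convergent Born series for solving the inhomogeneous Helmholtz equation in arbitrarily large media, J. Comput. Phys. 322 (2016), 113--124.

\bibitem{VV} T. Vettenburg, I. M. Vellekoop, A universal matrix-free split preconditioner for the fixed-point iterative solution of non-symmetric linear systems, arXiv:2207.14222.

\bibitem{WXY} D. Wang, A. Xiao, W. Yang, A linearly implicit conservative difference scheme for the space fractional coupled nonlinear Schr\"odinger equations, J. Comput. Phys. 272 (2014), 644--655.

\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Adv. Neural Inf. Process. Syst. 29 (2016).

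\bibitem{ZYC} F.-Y. Zhang, X. Yang, Chao Chen, Diagonal and normal with Toeplitz-block splitting iteration method for space fractional coupled nonlinear Schr\"odinger equations with repulsive nonlinearities, arXiv:2309.11106.

\end{thebibliography}

\end{document}
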